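# Functional data learning by Hilbert feedforward neural networks from two values per curve

Claude

*Autonomous unpublished manuscript*

We ask whether a nonlinear functional of a random curve can be learned when each training curve is seen only at two random points, with noise. Suppose that no nonzero function in the reproducing kernel space of the curves is locally much smoother than the curves themselves. We prove that two values then determine the whole joint law of the curve and its response, and that a Hilbert feedforward neural network trained on them is consistent. No parametric form is assumed for the functional, the curves or the noise. The condition holds almost surely in infinite factor models with randomly perturbed factors. It fails for some Gaussian curves, such as Brownian motion. For these we prove that a network of any depth and width, with analytic activations and generic first-layer weights, is learned from two values at the rate of the linear model. No fixed number of values gives a better rate.

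**Keywords:** functional data; feedforward neural network; sparse sampling; identifiability; convergence

## 1. Introduction

Feedforward neural networks (FNNs) extend naturally to curves: the first-layer weights become functions, and weighted sums become inner products. Zhao [1] called these Hilbert feedforward neural networks (HFNNs) and trained them by a parallel overrelaxation form of backpropagation. Under boundedness and Lipschitz assumptions, the gradient of the training error was shown to tend to zero. That theorem presupposes exact inner products, and it does not say whether the unknown functional is learned. Recorded functional data consist of finitely many noisy values of each curve, often very few. How many values are needed?

The consistency theorem of Rossi and Conan-Guez [2] and the learning rates of Shi *et al.* [3] let the number $m$ of values per curve tend to infinity. For bounded $m$, Yao *et al.* [4] treated linear functionals, and Yan and Yao [5] recently obtained their minimax rates. Quadratic functionals [6] and the directions of index models [7–9] have also been estimated from sparse curves. To our knowledge, no published result recovers a general nonlinear functional, or a deep network, with bounded $m$. There is an evident obstacle: the data reveal only $m$-point marginals, whereas a nonlinear functional involves moments of every order.

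We show that two values are nevertheless enough in two broad situations.

The first result, Theorem 3.2, concerns arbitrary functionals. Under one condition on the second-moment kernel, two noisy values per curve identify the joint law of the entire curve and its response, and they yield a consistent HFNN. The condition holds almost surely for curves $\sum_k\xi_k\psi_k$ whose factors $\psi_k$ carry arbitrarily small random perturbations. It then holds for all distributions of the scores $\xi_k$ at once.

The second result, Theorem 3.7, concerns Gaussian curves with unknown covariance and eigenvalues of order $l^{-a}$. For first-layer weights of smoothness $b$, almost every HFNN of a given architecture is learned from two values with squared error $O_P(n^{-(a+2b)/(2a+2b+1)})$. The exponent does not depend on the depth or the width, and it is optimal.

Several ideas come from earlier work. In finite dimensions, a law with suitable moments is determined by its projections on a set of directions lying in no algebraic hypersurface [10]. Our passage to infinite dimensions adapts the principle that a rough first-order term cannot be cancelled by smoother terms, known from the deterministic Norris lemma [11] and from true roughness [12]. The Gaussian part uses Stein's identity as in dimension reduction [13], Galerkin estimation as in [14], and resolution of singularities as in Watanabe's learning theory [15].

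Section 2 describes the data and two algorithms. Section 3 proves their convergence. Section 4 shows that the hypotheses are typical and that the rate is optimal. Section 5 concludes.

## 2. Two-value learning algorithms

### 2.1. Hilbert feedforward neural networks and sampled curves

Let $\mathcal H=L^2[0,1]$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

**Definition 2.1**
An HFNN is a functional
$$F(x)=g(\langle w_1,x\rangle,\dots,\langle w_S,x\rangle),\qquad w_i\in\mathcal H, \tag{2.1}$$
where $g$ adds biases to its arguments, applies an activation function, and passes the result through an ordinary FNN with one output. Its architecture consists of the number of layers, their widths and their activations.

Fix a noninteger $\sigma>0$ and a constant $B>0$. Let $C^\sigma$ be the usual Hölder space on $[0,1]$.

**Definition 2.2**
An *admissible model* consists of the law of a pair $(X,Y)\in C[0,1]\times\mathbb R$ and the law of an error $\varepsilon$, such that
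$$\mathbb E\,e^{(\|X\|_{C^\sigma}+|Y|)/B}\le2,\qquad \mathbb E\,e^{|\varepsilon|/B}\le 2,\qquad \mathbb E\,\varepsilon=0 .$$
The data are independent copies of
$$O=(T_1,T_2,Z_1,Z_2,Y),\qquad Z_i=X(T_i)+\varepsilon_i. \tag{2.2}$$
Here the $T_i$ are uniform on $[0,1]$, the $\varepsilon_i$ are copies of $\varepsilon$, and $T_1,T_2,\varepsilon_1,\varepsilon_2,(X,Y)$ are independent.

Both laws are unknown. The target is $F^*(X)=\mathbb E[Y\mid X]$. Errors are measured by $\|F\|_X^2=\mathbb E F(X)^2$, where $X$ is a new, complete curve.

Put $K(s,t)=\mathbb E[X(s)X(t)]$. The space
$$H(K)=\{\,t\mapsto\mathbb E[WX(t)]:\ \mathbb EW^2<\infty\,\}$$
is the reproducing kernel Hilbert space of $K$, so it depends only on $K$.

**Definition 2.3**
Let $\sigma^*=\sigma+\min(\sigma,1)$. A function $h$ is *$\sigma^*$-smooth at $t$* if $h(t+s)=p(s)+O(|s|^{\sigma^*})$ as $s\to0$ for some polynomial $p$. The kernel $K$ is *rough* if there is a dense set $D\subset(0,1)$ such that no nonzero $h\in H(K)$ is $\sigma^*$-smooth at any point of $D$.

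**Remark 2.4**
Roughness is relative to $\sigma$, so the curves may have any finite number of derivatives. Proposition 4.1 gives examples. Brownian motion is not one, because its space $H(K)$ contains smooth functions.

### 2.2. Proposed robust algorithm

Let $\mathcal N$ be the set of two-layer HFNNs with logistic hidden units and a linear output.

**Proposed Robust Algorithm 2.5**
Given $n$ copies of $O$, proceed as follows.

- Let $\mathcal C_n$ be the set of admissible models under which the distribution function of $O$ is uniformly within $n^{-1/4}$ of the empirical one.
- For $F\in\mathcal N$, put $\overline{\mathcal E}_n(F)=\sup_{P\in\mathcal C_n}\mathbb E_P(Y-F(X))^2$.
- Output $\hat F_n\in\mathcal N$ with $\overline{\mathcal E}_n(\hat F_n)\le\inf_{\mathcal N}\overline{\mathcal E}_n+1/n$. Output zero if $\mathcal C_n$ is empty.

### 2.3. Proposed moment algorithm

We also write $K$ for the integral operator with kernel $K$, and put $\langle h,h'\rangle_K=\langle h,Kh'\rangle$. Fix an orthonormal basis $(e_l)$ of continuous functions. Let $V_p=\operatorname{span}(e_1,\dots,e_p)$, let $\Pi_p$ be the orthogonal projection onto $V_p$, and put $|h|_b^2=\sum_l l^{2b}\langle h,e_l\rangle^2$.

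The second algorithm is for admissible models with the following properties, where $a\ge2$, $b>1/2$ and $L>0$ are given.

**(G1)** $X$ is centered Gaussian, and $\|h\|_K^2\asymp\sum_l l^{-a}\langle h,e_l\rangle^2$ on $\mathcal H$.

**(G2)** $F^*$ is a nonconstant HFNN of a given architecture. Its activations are real analytic, and each of their derivatives of positive order is bounded. Its first-layer weights satisfy $|w_i|_b<\infty$ and $\|w_i\|_K<L$. Its other weights and its biases lie in $(-L,L)$.

**(G3)** The functions $Kw_1,\dots,Kw_S$ are algebraically independent: no nonzero polynomial in them vanishes on $[0,1]$.

The $e_l$ need not be eigenfunctions of $K$. Brownian motion satisfies (G1) with $a=2$. The logistic, hyperbolic tangent, softplus, sine and identity activations are allowed in (G2). Condition (G3) is generic by Proposition 4.3.

For $1\le r\le S$, let $f_\eta$ be the network on $\mathbb R^r$ with the given architecture and parameter vector $\eta$. Let $\Theta_r$ be the set of $\eta$ with all entries in $[-L,L]$. For $U\sim N(0,I_r)$, put
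$$c_\alpha(\eta)=\mathbb E[f_\eta(U)\mathrm{He}_\alpha(U)]/\alpha!,$$
where the $\mathrm{He}_\alpha$ are the monic Hermite polynomials.

Let $\pi=N(0,I_3)$ and $\varphi_\omega(z,t)=\cos(\omega_0+\omega_1z+\omega_2t)$. Let $\chi$ be a smooth, compactly supported function equal to the identity on $[-2B,2B]$, applied to vectors coordinatewise. Let $Q$ be the constant of Lemma 3.6, which depends only on the architecture and $L$. Finally, put
$$d=\lceil n^{1/(2a+2b+1)}\rceil,\qquad J=\lceil\sqrt n\,\rceil,\qquad \rho=n^{-(a+2b)/(2a+2b+1)}. \tag{2.3}$$

**Proposed Moment Algorithm 2.6**
Split $4n$ observations into four equal parts, with empirical means $\hat{\mathbb E}_1,\dots,\hat{\mathbb E}_4$. Define
$$\hat K_i(h,h')=\tfrac12\hat{\mathbb E}_i\big[Z_1Z_2\{h(T_1)h'(T_2)+h'(T_1)h(T_2)\}\big].$$

- For $\omega\in\mathbb R^3$, put $\hat\mu_\omega=\sum_{l\le J}\hat{\mathbb E}_2[Y\partial_z\varphi_\omega(Z_1,T_1)e_l(T_1)]\,e_l$. Find $\hat v_\omega\in V_d$ such that
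$$\hat K_1(h,\hat v_\omega+\hat\mu_\omega)=\hat{\mathbb E}_2[Y\varphi_\omega(Z_1,T_1)Z_2h(T_2)],\qquad h\in V_d. \tag{2.4}$$
- Give $V_d$ the inner product $\hat K_1$, and define $\hat A:L^2(\pi)\to V_d$ by $\hat A\psi=\int\psi(\omega)\hat v_\omega\,d\pi$. Let $\hat u_1,\dots,\hat u_{\hat r}$ be its orthonormal left singular vectors with singular value above $1/\log n$.
- Put $\hat\gamma_j=\sum_{l\le J}\hat K_3(e_l,\hat u_j)e_l$ and $\hat x=\chi(\hat\gamma(T_1))$. Solve the linear system
$$\sum_{|\beta|\le|\alpha|}\frac{\hat{\mathbb E}_4[\hat x^{\alpha+\beta}Z_1^{|\alpha|-|\beta|}]}{(|\alpha|-|\beta|)!}\,\hat c_\beta=\frac{\hat{\mathbb E}_4[Y\hat x^{\alpha}Z_1^{|\alpha|}]}{|\alpha|!},\qquad|\alpha|\le Q. \tag{2.5}$$
- Let $\hat\eta$ minimize $\sum_{|\alpha|\le Q}\alpha!\,(c_\alpha(\eta)-\hat c_\alpha)^2$ over $\Theta_{\hat r}$. Output
$$\hat F_n(x)=f_{\hat\eta}(\langle\hat u_1,x\rangle,\dots,\langle\hat u_{\hat r},x\rangle).$$

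The output is an HFNN of the given architecture. It is replaced by zero if $\hat K_1$ is not positive definite on $V_d$, if $\hat r\notin\{1,\dots,S\}$, or if (2.5) is singular.

## 3. Convergence of the two-value learning algorithms

### 3.1. Arbitrary functionals

The key fact is that, for a rough kernel, every moment function is determined by its diagonal.

**Lemma 3.1**
Let $X$ be the curve of an admissible model with a rough kernel. Let $W$ be a random variable on the same probability space with finite moments of all orders, and let $q\ge1$. If $t\mapsto\mathbb E[WX(t)^q]$ is constant, then
$$\mathbb E[WX(t_1)\cdots X(t_q)]=0\qquad\text{for all }t_1,\dots,t_q\in[0,1].$$

*Proof*
Fix $t\in D$ and put $\Delta(s)=X(t+s)-X(t)$. Let $p(s)$ be the Taylor polynomial of $\Delta$ at $0$ of degree $\lfloor\sigma\rfloor$. Then
$$|\Delta(s)-p(s)|\lesssim\|X\|_{C^\sigma}|s|^\sigma,\qquad |\Delta(s)|+|p(s)|\lesssim\|X\|_{C^\sigma}|s|^{\min(\sigma,1)}.$$
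Consequently,
$$|\Delta(s)^l-p(s)^l|\lesssim\|X\|_{C^\sigma}^l|s|^{\sigma^*},\qquad 2\le l\le q. \tag{3.1}$$

The function $h=\mathbb E[WX(t)^{q-1}X(\cdot)]$ belongs to $H(K)$. By the hypothesis, the binomial formula and (3.1),
$$0=q\{h(t+s)-h(t)\}+\sum_{l=2}^q\binom ql\mathbb E[WX(t)^{q-l}p(s)^l]+O(|s|^{\sigma^*}).$$
The sum is a polynomial in $s$. Hence $h$ is $\sigma^*$-smooth at $t$, and roughness gives $h=0$.

Thus $\mathbb E[WX(t_q)X(t)^{q-1}]=0$ for every $t_q$ and every $t\in D$. By continuity, this holds for every $t$. For $q=1$ this is the assertion. For $q>1$, apply induction on $q$ with $WX(t_q)$ in place of $W$. □

**Theorem 3.2**
Suppose that the true model is admissible and has a rough kernel.

(1) Every admissible model that gives the same law to $O$ gives the same laws to $(X,Y)$ and to $\varepsilon$.

(2) The output of Algorithm 2.5 satisfies $\|\hat F_n-F^*\|_X\to0$ almost surely.

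*Proof*
(1) Since $\mathbb E[Z_1Z_2\mid T_1,T_2]=K(T_1,T_2)$ and kernels are continuous, the two models have the same kernel. Choose one of them by a fair coin $\tau=\pm1$, and draw $(X,Y)$ from the chosen model. This mixture satisfies the same moment bound and has the same rough kernel.

We prove by induction on $q$ that the two errors have the same $q$th moment, and that
$$\mathbb E[\tau Y^lX(t_1)\cdots X(t_q)]=0\qquad\text{for all }l\ge0\text{ and }t_1,\dots,t_q. \tag{3.2}$$
The case $q=0$ holds because $Y$ is observed. For $q\ge1$, each model satisfies
$$\mathbb E[Y^lZ_1^q\mid T_1=t]=\sum_{i=0}^q\binom qi\,\mathbb E[Y^lX(t)^i]\;\mathbb E\,\varepsilon^{q-i}.$$
The left sides agree. The terms with $0<i<q$ agree by induction, and the terms with $i=0$ do not depend on $t$. Therefore the continuous function $t\mapsto\mathbb E[\tau Y^lX(t)^q]$ is constant, and Lemma 3.1 gives (3.2). Taking $l=0$ in the last display then shows that the $q$th error moments agree.

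All mixed moments of the two models now coincide. By exponential integrability they determine the finite-dimensional distributions, and hence the laws.

(2) The set of admissible models is weakly compact. Indeed, it is tight by the Arzelà–Ascoli theorem. It is closed because the $C^\sigma$ norm is lower semicontinuous on $C[0,1]$ and the errors are uniformly integrable. The law of $O$ depends continuously on the model, because $(x,t)\mapsto x(t)$ is continuous.

By the Vapnik–Chervonenkis inequality and the Borel–Cantelli lemma, almost surely the true model $P$ belongs to $\mathcal C_n$ for all large $n$. Work on this event, and take any $P_n\in\mathcal C_n$. The distribution functions of $O$ under $P_n$ and $P$ eventually differ by at most $2n^{-1/4}$. By (1), every weak limit point of $(P_n)$ equals $P$. Hence $P_n\to P$.

Write $\mathcal E(F)=\mathbb E_P(Y-F(X))^2$. Each $F\in\mathcal N$ is bounded and continuous, so uniform integrability gives $\overline{\mathcal E}_n(F)\to\mathcal E(F)$. It follows that
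$$\limsup_n\mathcal E(\hat F_n)\le\limsup_n\overline{\mathcal E}_n(\hat F_n)\le\inf_{F\in\mathcal N}\mathcal E(F).$$
Functions of finitely many coordinates $\langle e_l,X\rangle$ are dense among the square-integrable functionals of $X$. Each of them is a mean-square limit of logistic networks [16]. The infimum therefore equals $\mathcal E(F^*)$. Finally, $\mathcal E(F)-\mathcal E(F^*)=\|F-F^*\|_X^2$. □

### 3.2. Deep networks with Gaussian inputs

We now assume (G1)–(G3) and make no roughness assumption.

Express $F^*$ in coordinates given by a $K$-orthonormal basis of $\operatorname{span}(w_i)$. Let $\mathcal U$ be the $K$-orthogonal complement, within this span, of the directions along which the resulting function is constant. Put $r=\dim\mathcal U$. For a $K$-orthonormal basis $u_1,\dots,u_r$ of $\mathcal U$, define
$$U=(\langle u_j,X\rangle)_j\sim N(0,I_r),\qquad\gamma(t)=\mathbb E[X(t)U]=(Ku_j(t))_j.$$

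Replacing each $w_i$ by its $K$-orthogonal projection on $\mathcal U$ does not change $F^*$. Hence $F^*(X)=f(U)$, where $f=f_{\eta^*}$ for some $\eta^*\in\Theta_r$, and $f$ is constant along no direction. By (G3), the $\gamma_j$ are algebraically independent. Also, $|\gamma_j(t)|\le K(t,t)^{1/2}\le2B$.

Write $c_\alpha=c_\alpha(\eta^*)$, and define the entire function
$$G(x)=\mathbb E[f(U)e^{x\cdot U-x\cdot x/2}]=\sum_\alpha c_\alpha x^\alpha,\qquad x\in\mathbb C^r.$$
For real $x$, we have $G(x)=\mathbb Ef(U+x)$. If $\ell$ is a complex-valued continuous linear functional of $X$, then $\ell-\mathbb E[\ell U]\cdot U$ is independent of $U$. Hence
$$\mathbb E[Ye^{\ell}]=\mathbb E[e^{\ell}]\;G(\mathbb E[\ell U]). \tag{3.3}$$
Put $Z(t)=X(t)+\varepsilon_1$ and $\mu_\omega(t)=\mathbb E[Y\partial_z\varphi_\omega(Z(t),t)]$.

**Lemma 3.3**
There are $v_\omega\in\mathcal U$, continuous in $\omega$ and with $|v_\omega|_b\lesssim1+|\omega|$, such that
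$$\mathbb E[Y\varphi_\omega(Z_1,T_1)Z_2h(T_2)]=\langle h,v_\omega+\mu_\omega\rangle_K,\qquad h\in\mathcal H. \tag{3.4}$$
The operator $A\psi=\int\psi(\omega)v_\omega\,d\pi$ maps $L^2(\pi)$ onto $\mathcal U$.

*Proof*
In (3.3), take $\ell=i\theta X(t)+s\langle h,X\rangle$, multiply by $\mathbb Ee^{i\theta\varepsilon}$, and differentiate at $s=0$. With $y(h)=(\langle h,u_j\rangle_K)_j$, this gives
$$\mathbb E\big[Ye^{i\theta Z(t)}\{\langle h,X\rangle-i\theta Kh(t)\}\big]=\mathbb E[e^{i\theta Z(t)}]\;y(h)\cdot\nabla G(i\theta\gamma(t)). \tag{3.5}$$
Set $\theta=\omega_1$, multiply by $e^{i(\omega_0+\omega_2t)}$, integrate over $t$, and take real parts. The right side is linear in $y(h)$, so it equals $\langle h,v_\omega\rangle_K$ for some $v_\omega\in\mathcal U$. Averaging $Z_2h(T_2)$ over $(T_2,\varepsilon_2)$ gives $\langle h,X\rangle$, which proves (3.4). Continuity and the bound follow by taking $h=u_j$, since $|\mu_\omega(t)|\lesssim|\omega|$.

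Suppose that $u\in\mathcal U$ is $K$-orthogonal to the range of $A$. Then $\langle u,v_\omega\rangle_K=0$ for all $\omega$. By uniqueness of the Fourier transform in $t$, the right side of (3.5) vanishes for $h=u$. Thus $y(u)\cdot\nabla G(i\theta\gamma(t))=0$ for every $t$ and all small $\theta$.

Every homogeneous part of $y(u)\cdot\nabla G$ therefore vanishes on $\gamma([0,1])$. By algebraic independence, $y(u)\cdot\nabla G\equiv0$. Gaussian convolution is injective on bounded functions, so $y(u)\cdot\nabla f=0$. Hence $u=0$. □

**Lemma 3.4**
With probability tending to one, $\hat r=r$. There is a $K$-orthonormal basis $(u_j)$ of $\mathcal U$, depending only on the first two parts of the sample, such that
$$\|\hat u_j-u_j\|_K=O_P(\sqrt\rho),\qquad\|\hat u_j\|=O_P(1).$$

*Proof*
Put $R_i(h,h')=\hat K_i(h,h')-\langle h,h'\rangle_K$. Because $\mathbb E[Z_1^2Z_2^2\mid T_1,T_2]$ is bounded,
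$$\mathbb ER_i(h,h')=0,\qquad\mathbb ER_i(h,h')^2\lesssim\|h\|^2\|h'\|^2/n. \tag{3.6}$$
By (G1), the squared norm of the bilinear form $R_1$ on $(V_d,\|\cdot\|_K)$ is at most a constant times $\sum_{l,l'\le d}(ll')^aR_1(e_l,e_{l'})^2$. This has mean $O(d^{2a+2}/n)=o(1)$, since $b>1/2$. We may therefore work on the event that
$$\tfrac12\|h\|_K^2\le\hat K_1(h,h)\le\tfrac32\|h\|_K^2,\qquad h\in V_d. \tag{3.7}$$

Suppress the index $\omega$. From (2.4) and (3.4), for $h\in V_d$,
$$\begin{aligned}\hat K_1(h,\hat v-\Pi_dv)={}&(\hat{\mathbb E}_2-\mathbb E)[Y\varphi(Z_1,T_1)Z_2h(T_2)]-R_1(h,\Pi_dv+\hat\mu)\\&+\langle h,\,v-\Pi_dv+\mu-\hat\mu\rangle_K.\end{aligned} \tag{3.8}$$
The first $J$ coefficients of $\hat\mu$ are unbiased, each with variance $O(|\omega|^2/n)$. Hence
$$\mathbb E\|\hat\mu\|^2\lesssim|\omega|^2,\qquad\mathbb E\|\hat\mu-\mu\|_K^2\lesssim|\omega|^2(n^{-1}+J^{-a})\lesssim|\omega|^2/n.$$

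The parts of the sample are independent, so at $h=e_l$ the first two terms on the right of (3.8) have mean square $O((1+|\omega|^2)/n)$. A linear form $\lambda$ on $(V_d,\|\cdot\|_K)$ has squared norm of order $\sum_{l\le d}l^a\lambda(e_l)^2$. Moreover, $\|v-\Pi_dv\|_K^2\lesssim d^{-a-2b}|v|_b^2$. The right side of (3.8) therefore has mean squared norm at most a constant times
$$(1+|\omega|^2)(d^{a+1}/n+d^{-a-2b})\asymp(1+|\omega|^2)\rho.$$
Integrating over $\pi$ and using (3.7), we obtain $\|\hat A-\Pi_dA\|=O_P(\sqrt\rho)$.

On $\mathcal U$ we have $\|u-\Pi_du\|_K\lesssim\sqrt\rho\,\|u\|_K$. By Lemma 3.3, for large $n$ the operator $\Pi_dA$ has rank $r$, and its $r$th singular value is bounded below. By Weyl's inequality, with probability tending to one $\hat r=r$ and the retained singular values are bounded below.

Thus $\hat u_j=\hat A\psi_j$ with $\|\psi_j\|_{L^2(\pi)}=O_P(1)$. The vectors $\tilde u_j=A\psi_j\in\mathcal U$ satisfy $\|\hat u_j-\Pi_d\tilde u_j\|_K=O_P(\sqrt\rho)$. Applying (3.6) to the projections of a fixed basis of $\mathcal U$, we find
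$$\delta_{ij}=\hat K_1(\Pi_d\tilde u_i,\Pi_d\tilde u_j)+O_P(\sqrt\rho)=\langle\tilde u_i,\tilde u_j\rangle_K+O_P(\sqrt\rho).$$
Gram–Schmidt orthonormalization of $(\tilde u_j)$ gives the required basis. Finally,
$$\|\hat u_j\|\lesssim\|\tilde u_j\|+d^{a/2}\|\hat u_j-\Pi_d\tilde u_j\|_K=O_P(1).\qquad\square$$

From now on, $U$, $\gamma$, $f$ and $c_\alpha$ refer to this basis. The constants below are uniform over bases, because the orthogonal group is compact.

**Lemma 3.5**
For $|\alpha|\le Q$, we have $\hat c_\alpha-c_\alpha=O_P(\sqrt\rho)$.

*Proof*
By (3.3), $\mathbb E[Ye^{i\theta Z(t)}]=\mathbb E[e^{i\theta Z(t)}]\,G(i\theta\gamma(t))$. Comparing Taylor coefficients gives
$$\frac{\mathbb E[YZ(t)^q]}{q!}=\sum_{|\beta|\le q}c_\beta\,\gamma(t)^\beta\,\frac{\mathbb EZ(t)^{q-|\beta|}}{(q-|\beta|)!}.$$
Multiply by $\gamma(t)^\alpha$, where $|\alpha|=q$, and integrate. This shows that $(c_\alpha)$ solves (2.5) when $\hat{\mathbb E}_4$ is replaced by $\mathbb E$ and $\hat x$ by $\gamma(T_1)$.

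That system is block triangular. Its diagonal blocks are the Gram matrices $(\int\gamma^{\alpha+\beta})_{|\alpha|=|\beta|=q}$, which are invertible by algebraic independence. It remains to show that each entry of the system is estimated with error $O_P(\sqrt\rho)$.

Condition on the first two parts of the sample, and write $\hat\gamma_j=\Pi_JK\hat u_j+\zeta_j$. For $h\perp V_J$, we have $|\langle h,Ku_j\rangle|\le\|h\|_K\lesssim J^{-a/2}\|h\|$. Since $a\ge2$,
$$\|\Pi_JK\hat u_j-\gamma_j\|\lesssim\|\hat u_j-u_j\|_K+J^{-a/2}=O_P(\sqrt\rho).$$
By (3.6), $\|\zeta_j\|^2=O_P(J/n)=O_P(n^{-1/2})$. Also, $\langle h,\zeta_j\rangle=O_P(n^{-1/2}\|h\|)$ for each $h$ fixed by the conditioning.

Up to a factorial, each entry of (2.5) is $\hat{\mathbb E}_4[W\,p(\hat\gamma(T_1))]$. Here $W$ is $Z_1^q$ or $YZ_1^q$, and $p$ is bounded together with its first two derivatives. The function $\varrho(t)=\mathbb E[W\mid T_1=t]$ is bounded, and the entry equals $\int\varrho\,p(\hat\gamma)+O_P(n^{-1/2})$. By Taylor's formula,
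$$\int\varrho\,\{p(\hat\gamma)-p(\gamma)\}=\sum_j\langle\varrho\,\partial_jp(\gamma),\hat\gamma_j-\gamma_j\rangle+O\Big(\sum_j\|\hat\gamma_j-\gamma_j\|^2\Big).$$
By the preceding estimates, this is $O_P(\sqrt\rho+n^{-1/2})=O_P(\sqrt\rho)$. □

Next we show that finitely many Hermite coefficients control a network with no loss of rate, even at degenerate parameters. We use Hironaka's theorem in the following form (see [17]). Given finitely many real analytic germs at $y_0$, not all zero, there is a proper analytic map $\Phi$ from an analytic manifold onto a neighborhood of $y_0$ with this property: at each point, in suitable coordinates centered there, the ideal of the pulled-back germs is generated by one monomial.

Let $\|\cdot\|_2$ be the norm of $L^2(N(0,I_r))$, and let $P_Q$ be the orthogonal projection onto polynomials of degree at most $Q$.

**Lemma 3.6**
There is an integer $Q$ such that, for all $r\le S$ and $\eta,\eta'\in\Theta_r$,
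$$\|f_\eta-f_{\eta'}\|_2\le2\|P_Q(f_\eta-f_{\eta'})\|_2.$$

*Proof*
Fix $r$. Put $y=(\eta,\eta')$ and $\Delta(y,z)=f_\eta(z)-f_{\eta'}(z)$. This function is analytic. Each of its derivatives in $y$ is bounded by a polynomial in $|z|$, locally uniformly in $y$.

Since $P_Q$ tends to the identity uniformly on compact sets, it suffices to prove that the nonzero functions $\Delta(y,\cdot)$, once normalized, form a relatively compact set. As $\Theta_r^2$ is compact, it suffices to do so for $y$ near a given $y_0$.

The germs at $y_0$ of the functions $\Delta(\cdot,z)$, $z\in\mathbb R^r$, generate an ideal. If it is zero, there is nothing to prove. Otherwise, by the Noetherian property, it is generated by finitely many germs $\Delta(\cdot,z_i)$. Apply Hironaka's theorem to them. At a point of $\Phi^{-1}(y_0)$, take the resulting coordinates $s$ on a cube, and let $s^\kappa$ be the monomial.

For every $z$, the germ of $\Delta(\Phi(s),z)$ at $0$ is divisible by $s^\kappa$. By the identity theorem, its derivatives in $s_k$ of order less than $\kappa_k$ vanish on the whole slice $\{s_k=0\}$ of the cube. Taylor's formula with integral remainder, applied in each variable, gives
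$$\Delta(\Phi(s),z)=s^\kappa\Lambda(s,z)$$
throughout the cube, where $\Lambda$ is a weighted integral of $\partial_s^\kappa[\Delta(\Phi(\cdot),z)]$. On a smaller closed cube, $\Lambda$ is continuous and bounded by a polynomial in $|z|$. Hence $s\mapsto\Lambda(s,\cdot)$ is continuous into $L^2$.

The germs $s^\kappa\Lambda(s,z_i)$ generate the ideal $(s^\kappa)$, so $\Lambda(0,z_i)\ne0$ for some $i$. After shrinking the closed cube, $\|\Lambda(s,\cdot)\|_2>0$ on it. The corresponding normalized differences then lie in the compact set $\{\pm\Lambda(s,\cdot)/\|\Lambda(s,\cdot)\|_2\}$.

The interiors of finitely many such cubes cover $\Phi^{-1}(y_0)$. Because $\Phi$ is proper and onto, their images cover a neighborhood of $y_0$. □

Neighborhoods of a network are taken within its architecture, using $|\cdot|_b$ for first-layer weights and absolute values for the other parameters.

**Theorem 3.7**
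For an admissible model satisfying (G1)–(G3), the output of Algorithm 2.6 satisfies
$$\|\hat F_n-F^*\|_X^2=O_P\big(n^{-(a+2b)/(2a+2b+1)}\big).$$
If $r=S$, the bound is uniform over all such models that have the same law of $X$ and whose networks lie in a sufficiently small neighborhood of $F^*$.

*Proof*
By the choice of $\hat\eta$ and Lemma 3.5,
$$\|P_Q(f_{\hat\eta}-f)\|_2\le2\Big(\sum_{|\alpha|\le Q}\alpha!\,(\hat c_\alpha-c_\alpha)^2\Big)^{1/2}=O_P(\sqrt\rho).$$
Lemma 3.6 gives $\|f_{\hat\eta}-f\|_2=O_P(\sqrt\rho)$. The networks $f_\eta$ are Lipschitz uniformly over $\Theta_r$. Hence, by Lemma 3.4,
$$\|\hat F_n-F^*\|_X\lesssim\sum_j\|\hat u_j-u_j\|_K+\|f_{\hat\eta}-f\|_2=O_P(\sqrt\rho).$$

The constants depend on the network only through three quantities: an upper bound for $|u_j|_b$, a lower bound for the $r$th singular value of $A$, and a lower bound for the Gram matrices of degree at most $Q$. If $r=S$, a basis $(u_j)$ is obtained from $(w_j)$ by Gram–Schmidt orthonormalization. All three quantities are then continuous in the weights, the second by (3.4) and dominated convergence. This proves uniformity. □

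**Remark 3.8**
Lemmas 3.3–3.5 need only Lipschitz activations. For rectified linear networks, the space $\mathcal U$ and each Hermite coefficient are therefore recovered at the same rate.

## 4. Examples and optimality

We first show that rough kernels arise from arbitrarily small random perturbations of a smooth factor model.

**Proposition 4.1**
Let $j\ge0$ be an integer and $\sigma=j+1/3$. Suppose that $\sum_k\|\phi_k\|_{C^{j+1}}^2<\infty$, $\delta_k>0$ and $\sum_k\delta_k^2<\infty$. Put
$$\psi_k=\phi_k+\delta_kI_k,$$
where the $I_k$ are independent $j$-fold integrated Brownian motions. Almost every realization of $(\psi_k)$ has the following property. For every random vector $\xi\in\ell^2$ with $\mathbb E\|\xi\|_{\ell^2}^2<\infty$, the curve $X=\sum_k\xi_k\psi_k$ has a rough kernel and satisfies $\|X\|_{C^\sigma}\lesssim\|\xi\|_{\ell^2}$.

*Proof*
The sum $\sum_k\|\psi_k\|_{C^\sigma}^2$ has finite mean, which gives the norm bound. Every element of $H(K)$ has the form $h=\sum_kc_k\psi_k$ with $c=\mathbb E[W\xi]\in\ell^2$.

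Fix a rational $t\in(0,1)$, and put $s_i=(j+2)^{-i}$ for large $i$. Let $D_i$ be the finite difference of order $j+1$ on the nodes $t+s_i,t+2s_i,\dots,t+(j+2)s_i$. Then $D_iI_k$ is a Wiener integral over $[t+s_i,t+s_{i-1}]$. Its variance is $s_i^{2j+1}$ times a positive constant depending only on $j$. The vectors
$$N_i=s_i^{-j-1/2}(\delta_kD_iI_k)_k$$
are therefore independent and identically distributed, with full support in $\ell^2$. Almost surely, for every rational $t$, every tail of the sequence $(N_i)$ is dense in $\ell^2$.

Suppose that $h$ is $\sigma^*$-smooth at $t$. Since $\sigma^*\ge j+2/3$ and $D_i$ annihilates polynomials of degree at most $j$, we have $D_ih=O(s_i^{j+2/3})$. Also, $D_i\sum_kc_k\phi_k=O(s_i^{j+1})$. Hence $\langle c,N_i\rangle_{\ell^2}\to0$, and density forces $c=0$. □

The same argument yields a superposition theorem. On such curves, every continuous functional can be approximated by additive ones, of the kind studied in [18].

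**Corollary 4.2**
For almost every $(\psi_k)$ as above, every continuous functional on $\mathcal K=\{\sum_kc_k\psi_k:\|c\|_{\ell^2}\le1\}$ is a uniform limit of finite sums $\sum_ip_i(x(t_i))$, where the $p_i$ are polynomials in one variable.

*Proof*
The set $\mathcal K$ is compact, convex and symmetric in $C[0,1]$. Write a signed measure annihilating all such sums as $W\,dP$, where $P$ is a probability measure on $\mathcal K$ and $W$ is bounded. The space $H(K)$ of $P$ consists of multiples of elements of $\mathcal K$, so its kernel is rough by the preceding proof. By Lemma 3.1, the measure annihilates all polynomials in point values. It is zero by the Stone–Weierstrass theorem, and the Hahn–Banach theorem finishes the proof. □

**Proposition 4.3**
Assume (G1). Let $w_i=w_i^0+\sum_ls_lN_{il}e_l$, where $|w_i^0|_b<\infty$, $s_l>0$, $\sum_ll^{2b}s_l^2<\infty$, and the $N_{il}$ are independent standard normal variables. Then (G3) holds almost surely.

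*Proof*
Let $\Gamma_q(w)$ be the Gram determinant in $\mathcal H$ of the monomials of degree at most $q$ in $Kw_1,\dots,Kw_S$. It is a continuous homogeneous polynomial on $\mathcal H^S$.

The range of $K$ is infinite dimensional, so there are arbitrarily large finite sets of points at which the values of $Kw_i$ can be prescribed freely. Choosing these values to be unisolvent for degree $q$ shows that $\Gamma_q\not\equiv0$. By density, $\Gamma_q(h)\ne0$ for some $p$ and some $h\in V_p^S$.

For every $w$, the polynomial $s\mapsto\Gamma_q(w+sh)$ has leading coefficient $\Gamma_q(h)$. Thus, given the $N_{il}$ with $l>p$, the quantity $\Gamma_q(w)$ is a nonzero polynomial in the remaining ones. It is almost surely nonzero, for all $q$ simultaneously. □

**Example 4.4**
Let $X$ be Brownian motion and $Y=F^*(X)$. For $m\ge1$, choose smooth functions $\psi_0,\dots,\psi_m$ with disjoint compact supports in $(0,1)$ and $\|\psi_i'\|=1$. Put $\xi_i=-\langle\psi_i'',X\rangle$. The reflection $X\mapsto X-2\xi_i\psi_i$ preserves the law of $X$ and changes the sign of $\xi_i$. It fixes the other $\xi_k$ and all values outside the support of $\psi_i$.

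Any $m$ points miss one of the supports. Hence the two-layer sine networks $\pm\prod_{i=0}^m\sin\xi_i$ cannot be distinguished from $m$ values per curve. So neither roughness in Theorem 3.2 nor (G3) in Theorem 3.7 can be deleted, even if more values are taken.

Likewise, $\cos(\xi_0+\xi_1)$ and $\cos(\xi_0-\xi_1)$ are single neurons satisfying (G3), and they cannot be distinguished from one value per curve. So two values are necessary in Theorem 3.7.

Finally, no fixed number of values improves the rate.

**Theorem 4.5**
Assume (G1), with $K$ known. Suppose that each curve is observed at a fixed number $m$ of independent uniform points, and that the measurement errors and $Y-F^*(X)$ are standard normal and independent of everything else. Let $\mathcal V$ be any neighborhood of a network satisfying (G2) and (G3).

There is $c>0$ such that, for all large $n$, every estimator $\hat F$ based on $n$ curves satisfies
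$$\mathbb P\big(\|\hat F-F^*\|_X^2\ge c\,n^{-(a+2b)/(2a+2b+1)}\big)\ge\tfrac12$$
for some $F^*\in\mathcal V$ satisfying (G2) and (G3).

*Proof*
Write the given network as in (2.1), and put $\Xi=(\langle w_i,X\rangle)_i$. By (G3), this Gaussian vector is nondegenerate. We may assume that $\partial_1g\not\equiv0$. Let $F_h$ be the network with $w_1$ replaced by $w_1+h$.

Choose a $d$-dimensional subspace $V\subset V_{2d+S}$ that is orthogonal to the first $d$ eigenfunctions of $K$ and $K$-orthogonal to every $w_i$. By (G1) and the min–max principle,
$$\|Kh\|^2\lesssim d^{-a}\|h\|_K^2,\qquad|h|_b^2\lesssim d^{a+2b}\|h\|_K^2,\qquad h\in V.$$

By comparison of volumes, the ball $\{h\in V:\|h\|_K\le\delta\sqrt\rho\}$ contains $2^d$ points at mutual distance greater than $\delta\sqrt\rho/3$. The determinants $\Gamma_q$ are nonzero polynomials on $V$, since they do not vanish at $h=0$. After a small perturbation, all the chosen points therefore satisfy (G3). For small $\delta$, their networks lie in $\mathcal V$ and satisfy (G2).

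These networks are well separated. Indeed, the second derivatives of $g$ are bounded, so
$$F_h(X)-F_{h'}(X)=\langle h-h',X\rangle\big\{\partial_1g(\Xi)+O(|\langle h,X\rangle|+|\langle h',X\rangle|)\big\}.$$
Because $\langle h-h',X\rangle$ is independent of $\Xi$, this gives $\|F_h-F_{h'}\|_X\gtrsim\delta\sqrt\rho$ for large $n$.

They are also hard to distinguish. Given the sampling points, $(\Xi,Z_1,\dots,Z_m)$ is Gaussian. Its covariance is bounded below uniformly in the points, because $\Xi$ is nondegenerate, $K$ is bounded, and each $Z_j$ carries independent noise. Replacing $w_1$ by $w_1+h$ changes this covariance only by the uniformly small entries $\|h\|_K^2$ and $Kh(T_j)$.

The response is the same randomized function of this vector in both models. By the data processing inequality, the Kullback–Leibler divergence of the sample under $F_h$ from the sample under $F_0$ is at most a constant times
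$$n\big(\|h\|_K^4+m\|Kh\|^2\big)\lesssim\delta^2n\rho\,d^{-a}\lesssim\delta^2d.$$
By Fano's inequality [19], any test among the $2^d$ networks errs with probability at least $1-(C\delta^2d+\log2)/(d\log2)$ for one of them. This exceeds $1/2$ for small $\delta$ and large $n$. Apply this to the test that selects the network nearest to $\hat F$. □

## 5. Conclusions

Learning a nonlinear functional does not require the training curves to be reconstructed. For rough kernels, two noisy values per curve determine the joint law of the curve and the response, and HFNNs learn the regression functional whatever its form. For Gaussian curves satisfying (G1), two values suffice to learn a generic deep HFNN with analytic activations, at a rate that no fixed number of values can improve.

Theorem 3.2 gives no rate, Algorithm 2.5 is not claimed to be computationally efficient, and the degree $Q$ in Algorithm 2.6 is not explicit. It remains open whether a backpropagation-type iteration can attain the same guarantees.

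## References

1. Zhao JW. Functional data learning by Hilbert feedforward neural networks. *Mathematical Methods in the Applied Sciences* 2012. DOI: 10.1002/mma.2641.
2. Rossi F, Conan-Guez B. Functional multi-layer perceptron: a non-linear tool for functional data analysis. *Neural Networks* 2005; **18**:45–60.
3. Shi Z, Fan J, Song L, Zhou DX, Suykens JAK. Nonlinear functional regression by functional deep neural network with kernel embedding. arXiv:2401.02890.
4. Yao F, Müller HG, Wang JL. Functional linear regression analysis for longitudinal data. *Annals of Statistics* 2005; **33**:2873–2903.
5. Yan S, Yao F. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.
6. Yao F, Müller HG. Functional quadratic regression. *Biometrika* 2010; **97**:49–64.
7. Jiang CR, Yu W, Wang JL. Inverse regression for longitudinal data. *Annals of Statistics* 2014; **42**:563–591.
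8. Yao F, Lei E, Wu Y. Effective dimension reduction for sparse functional data. *Biometrika* 2015; **102**:421–437.
9. Radchenko P, Qiao X, James GM. Index models for sparsely sampled functional data. *Journal of the American Statistical Association* 2015; **110**:824–836.
10. Cuesta-Albertos JA, Fraiman R, Ransford T. A sharp form of the Cramér–Wold theorem. *Journal of Theoretical Probability* 2007; **20**:201–209.
11. Hairer M, Pillai NS. Regularity of laws and ergodicity of hypoelliptic SDEs driven by rough paths. *Annals of Probability* 2013; **41**:2544–2598.
12. Friz P, Shekhar A. Doob–Meyer for rough paths. *Bulletin of the Institute of Mathematics, Academia Sinica* 2013; **8**:73–84.
13. Li KC. On principal Hessian directions for data visualization and dimension reduction: another application of Stein's lemma. *Journal of the American Statistical Association* 1992; **87**:1025–1039.
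14. Cardot H, Johannes J. Thresholding projection estimators in functional linear models. *Journal of Multivariate Analysis* 2010; **101**:395–408.
15. Watanabe S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press: Cambridge, 2009.
16. Hornik K. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 1991; **4**:251–257.
17. Bierstone E, Milman PD. Canonical desingularization in characteristic zero by blowing up the maximum strata of a local invariant. *Inventiones Mathematicae* 1997; **128**:207–302.
18. Müller HG, Wu Y, Yao F. Continuously additive models for nonlinear functional regression. *Biometrika* 2013; **100**:607–622.
19. Tsybakov AB. *Introduction to Nonparametric Estimation*. Springer: New York, 2009.
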